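\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cF}{\check{\mathcal{F}}}

\title{The Sign of Temperature in the Bethe Max-Entropy Principle\\
is Decided by an Euler Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gibbs state of a non-constant energy function $H$ has inverse temperature $\beta>0$ exactly when its mean energy lies below the uniform average $\U_0$ of $H$. Peltre \cite{Peltre22} identified the critical points of the Bethe-Kikuchi entropy at a fixed mean energy $\U$ with stationary states of generalised belief propagation (BP), and stated this correspondence with $\beta>0$. The Lagrange multiplier argument gives no sign, and the most one can hope for is the \emph{sign rule}: every solution with $\U<\U_0$ has $\beta>0$. Equivalently, no BP fixed point at $\beta\geq0$ has a higher energy than a uniform guess. The rule follows from concavity of the entropy, but concavity already fails on connected graphs with two loops \cite{WF09}.

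We find the exact range of this rule in two settings. Keep each variable having $q$ states independently with probability $1-1/q$. On every intersection-closed hypergraph, the rule requires that the variables kept in any given subset span a complex of non-negative mean Euler characteristic. This condition is also sufficient for the Bethe approximation (interactions that pairwise share at most one variable), and for binary variables on 2-complexes with at most two triangles per edge. On a graph with $q$ states per vertex, it says that no subgraph has more than $q/(q-1)$ edges per vertex. For binary spins, the pair approximation thus obeys the rule on the square lattice and breaks it on the triangular lattice. With Kikuchi's plaquettes and triangles the two answers are exchanged.

In the Bethe approximation, violations can be taken to be attractive fixed points. The same kind of criterion decides which random flips can lower the energy of a fixed point, and its strict form decides whether solutions are unique, uniformly near $\U_0$. On a $d$-regular graph with binary spins and non-negative edge rewards, every fixed point at $\beta>0$ collects at least $\min(1,4/d)$ times the reward of a uniform guess, and this constant is optimal. On an arbitrary intersection-closed hypergraph with large enough alphabets, the rule is equivalent to the Pakzad-Anantharam condition \cite{PA05}.
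\end{abstract}

\section{Local beliefs: equilibria and Euler characteristics}

Let $\Om$ be a finite set of variables. Variable $i$ takes values in $E_i=\Z/q_i\Z$ with $q_i\geq2$, and we write $\theta_i=1-1/q_i$ and $E_a=\prod_{i\in a}E_i$. A \emph{hypergraph} is a family $K$ of regions $a\subseteq\Om$ that covers $\Om$, contains $\emptyset$ and is closed under intersection. A \emph{face} is a subset of a region. The Bethe-Kikuchi coefficients $(c_a)_{a\in K}$ are determined by
\begin{equation}\label{count}
\sum_{a\in K,\;a\supseteq b}c_a=1
\end{equation}
for all $b\in K$. Each face lies in a smallest region, so \eqref{count} holds for every face $b$. The setting is that of \cite{Peltre22,Peltre23}.

\emph{Consistent beliefs} are families $p=(p_a)_{a\in K}$ of strictly positive probabilities such that $p_b$ is the marginal of $p_a$ whenever $b\subseteq a$. They form a convex set $\Gamma_0$, and they have a well-defined marginal $p_b$ on every face. We write $u$ for the uniform beliefs and $f_b=p_b/u_b$. A potential $h=(h_a:E_a\to\R)_{a\in K}$ has total energy $H=\sum_a h_a$. The mean energy, the Bethe-Kikuchi entropy and the variational free energy are
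\[
U(p)=\sum_a\langle p_a,h_a\rangle,\qquad
\check S(p)=-\sum_a c_a\langle p_a,\ln p_a\rangle,\qquad
\cF^\beta=U-\beta^{-1}\check S .
\]
The number $\U_0=U(u)$ is the uniform average of $H$.

\emph{Equilibria} at $\beta\in\R$ are the critical points of $\check S-\beta U$ on $\Gamma_0$. Thus $p$ is an equilibrium if and only if
\begin{equation}\label{work}
\beta\,\big(U(r)-U(p)\big)=\sum_a c_a\langle p_a-r_a,\ln p_a\rangle
\qquad\text{for all }r\in\Gamma_0 .
\end{equation}
Consistent families of signed measures are exactly the marginals of signed measures on $E_\Om$ \cite{Kellerer,Peltre22}. Hence \eqref{work} is equivalent to the reparameterisation identity (compare \cite{WJW} and \cite[thm 1]{Peltre22})
\begin{equation}\label{repar}
\beta H+\sum_a c_a\ln f_a=\text{constant on }E_\Om .
\end{equation}

\emph{Bethe hypergraphs} consist of $\emptyset$, the singletons, and a set $F$ of \emph{factors} of size at least 2, any two of which share at most one variable. Graphs are the basic example. Here $c_a=1$ for $a\in F$, and $c_i=1-d_i$ where $d_i$ is the number of factors containing $i$. The BP update acts on positive messages, taken up to constant factors, by
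\begin{equation}\label{bp}
m_{a\to i}(x_i)\;\leftarrow\sum_{x_{a\setminus i}}e^{-\beta h_a(x_a)}
\prod_{j\in a\setminus i}\nu_{j\to a}(x_j),
\qquad
\nu_{j\to a}=e^{-\beta h_j}\prod_{b\in F\setminus\{a\},\;b\ni j}m_{b\to j}.
\end{equation}
By the theorem of Yedidia, Freeman and Weiss \cite{YFW}, the equilibria are exactly the beliefs
\begin{equation}\label{beliefs}
p_a\propto e^{-\beta h_a}\prod_{j\in a}\nu_{j\to a},\qquad
p_i\propto e^{-\beta h_i}\prod_{a\in F,\;a\ni i}m_{a\to i}
\end{equation}
of the fixed points of \eqref{bp}. We call a fixed point \emph{attractive} if the Jacobian of the parallel update has spectral radius less than 1. It is then also stable for damped BP and for its continuous-time limit.

\emph{Euler characteristics} enter through the coefficients. The faces contained in $W\subseteq\Om$ form a simplicial complex, whose Euler characteristic is
\begin{equation}\label{chi}
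\chi(W)=\sum_{\substack{\emptyset\neq b\subseteq W\\ b\text{ a face}}}(-1)^{|b|-1}
=\sum_{a\cap W\neq\emptyset}c_a .
\end{equation}
The second equality follows by inserting \eqref{count} and exchanging the sums. If $\sigma\subseteq\Om$ contains each $i$ independently with probability $\theta_i$, the \emph{mean Euler characteristic} of $W$ is
\begin{equation}\label{chibar}
\bar\chi(W)=\E\,\chi(\sigma\cap W)=\sum_a c_a\big(1-|E_{a\cap W}|^{-1}\big).
\end{equation}
This quantity is familiar from site percolation \cite{SE}. On a graph with $q$ states per vertex it equals $\theta|W|-\theta^2e(W)$, where $\theta=1-1/q$ and $e(W)$ counts the edges inside $W$.

\section{Max-entropy solutions and their temperature}

The local max-entropy principle is problem 2 of \cite{Peltre22}.

\begin{Problem}\label{maxent}
Let $h$ be a potential with $H$ non-constant, and let $\U\in\R$.\\
Find the critical points of $\check S$ on $\{p\in\Gamma_0\mid U(p)=\U\}$.
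\end{Problem}

Its solutions are the equilibria of mean energy $\U$, and by \eqref{repar} each has a unique multiplier $\beta\in\R$. Theorem 2 of \cite{Peltre22} is stated with $\beta>0$, although its proof only provides a real number. Some restriction is needed, since replacing $(h,\U)$ by $(-h,-\U)$ preserves the solutions and reverses $\beta$. Exact Gibbs states tell us which restriction to make.

\begin{Definition}
A hypergraph $K$, with its alphabets, obeys the \emph{sign rule} if for every $h$ and every $\U<\U_0$, all solutions of problem \ref{maxent} have $\beta>0$.
\end{Definition}

After reversing $h$, the rule says that every equilibrium at $\beta\geq0$ satisfies $U(p)\leq\U_0$. It holds whenever $\check S$ is concave (see lemma \ref{positive}). Pakzad and Anantharam \cite{PA05} proved concavity under the condition
\begin{equation}\label{PA}
\sum_{a\in\A}c_a\geq0\quad\text{for every }\A\subseteq K\text{ closed under passing to larger regions},
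\end{equation}
see also \cite[eq.~63]{Pelizzola}. This covers few graphs: Watanabe and Fukumizu \cite{WF09} showed that the binary Bethe entropy is never concave on a connected graph with two independent loops. Another known property, maxent-normality \cite{YFW}, asks that $u$ maximise $\check S$. It gives $U(p)\leq\U_0$ for a global minimiser of $\cF^\beta$, but it does not control the other fixed points to which BP may converge.

The sign rule belongs to a larger family of inequalities. A Gibbs state at $\beta>0$ is \emph{passive}: permuting the configurations cannot lower its mean energy. This is a form of Kelvin's principle \cite{PW,Lenard}, and it makes sense for beliefs when the permutation acts on each variable separately.

\begin{Definition}
Let $\sigma$ be a random subset of $\Om$, with any law. Given $\sigma$, draw $g_i$ uniformly in $E_i\setminus\{0\}$ for $i\in\sigma$, independently, and put $g_i=0$ for $i\notin\sigma$. Let $p^g_a(x_a)=p_a(x_a-g_a)$ and $T_\sigma p=\E\,p^g$. We call $K$ \emph{passive under $\sigma$} if $U(T_\sigma p)\geq U(p)$ for every $h$ and every equilibrium $p$ at any $\beta>0$.
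\end{Definition}

For the random set in \eqref{chibar} one has $T_\sigma p=u$. The closest earlier results concern zero temperature. Weiss and Freeman \cite{WeissFreeman} showed that the configuration read from a max-product fixed point without ties cannot be improved on a set of vertices inducing at most one loop per component. Vinyals et al.\ \cite{Vinyals} averaged this property over such sets to bound the worst-case quality of max-product fixed points. We borrow the idea of averaging over the modified set. Our statements concern sum-product fixed points at every positive temperature, and the modified set may contain many loops.

The size of a potential will be measured as follows.

\begin{Definition}
Expand $H$ in characters of $E_\Om$ and group them by support. This gives an orthogonal decomposition $H-\U_0=\sum_b k_b$ in $L^2(u)$, indexed by non-empty faces. Put $V=\sum_b\|k_b\|_2^2$ and $M=\max_b\|k_b\|_\infty$.
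\end{Definition}

For an Ising model with couplings $\pm1$ and no field, $V/M$ is the number of edges.

Finally, consider the two Kullback-Leibler divergences $D_b=\KL(p_b\|u_b)$ and $R_b=\KL(u_b\|p_b)$, and their sums $\check D=\sum_a c_aD_a=\check S(u)-\check S(p)$ and $\check R=\sum_a c_aR_a$. Taking $r=u$ in \eqref{work} shows that every equilibrium satisfies
\begin{equation}\label{sign}
\beta\,\big(\U_0-U(p)\big)=\check D(p)+\check R(p),
\qquad
\beta\,\big(\cF^\beta(u)-\cF^\beta(p)\big)=\check R(p),
\end{equation}
the second identity for $\beta\neq0$. The coefficients $c_a$ have both signs, and the question is when the right-hand sides can be negative.

\section{Sign theorems}

Call $K$ a \emph{binary surface} if it is a simplicial complex of dimension at most 2, every edge lies in at most two triangles, and all $q_i=2$.

\begin{Theorem}\label{thm-sign}
Consider the following properties of a hypergraph $K$ and its alphabets:
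\begin{enumerate}
\item[(i)] $K$ obeys the sign rule;
\item[(ii)] $\cF^\beta(p)\leq\cF^\beta(u)$ for every $h$ and every equilibrium $p$ at any $\beta>0$;
\item[(iii)] $\bar\chi(W)\geq0$ for every $W\subseteq\Om$.
\end{enumerate}
Each of (i) and (ii) implies (iii). If $K$ is a Bethe hypergraph or a binary surface, all three are equivalent.

If $K$ is a Bethe hypergraph and (iii) fails, there is a potential $h$ such that, for all large $\beta$, BP has an attractive fixed point with $U(p)>\U_0$. It is a strict local maximum of $\check S$ on its energy level.
\end{Theorem}

In particular, a graph with $q$ states per vertex obeys the sign rule if and only if
\[
e(W)\leq\frac q{q-1}\,|W|\qquad\text{for all }W\subseteq\Om .
\]
The next two theorems describe what remains true on denser graphs.

\begin{Theorem}\label{thm-passive}
A Bethe hypergraph is passive under a random set $\sigma$ if and only if $\E\,\chi(\sigma\cap W)\geq0$ for every $W\subseteq\Om$. If it is not passive, a violation occurs at an attractive fixed point.
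\end{Theorem}

For a fixed set $\sigma$ in a graph, the condition says that $\sigma$ induces at most one loop per component. This case is a positive-temperature form of the theorem of Weiss and Freeman, together with its converse.

\begin{Theorem}\label{thm-ratio}
Let $K$ be a graph with $q$ states per vertex, all of whose subgraphs have average degree at most $d$, with $d\geq1$. Put $\theta=1-1/q$ and
\[
\kappa=\max\big(1,\;1+\theta(\theta d-2)\big).
\]
If $H=\sum_{ij}h_{ij}$ with all $h_{ij}\leq0$, then every equilibrium at $\beta>0$ satisfies $-U(p)\geq-\U_0/\kappa$. On every $d$-regular graph the constant $\kappa$ is optimal. For $q=2$ one has $1/\kappa=\min(1,4/d)$.
\end{Theorem}

The conclusion of \cite{Peltre22} obtains a single-valued relation between energy and temperature after restricting to a neighbourhood of the uniform beliefs. The strict form of (iii) tells when an energy close to $\U_0$ suffices.

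\begin{Theorem}\label{thm-window}
Let $K$ be a Bethe hypergraph whose $q_i$, $d_i$ and $|a|$ are all at most $N$.
\begin{enumerate}
\item[(a)] Suppose $\bar\chi(W)\geq\gamma|W|$ for all $W$, with $\gamma>0$. There is $\eps>0$, depending only on $N$ and $\gamma$, such that problem \ref{maxent} has at most one solution whenever $|\U-\U_0|\leq\eps V/M$.
\item[(b)] Suppose $\bar\chi(W)\leq0$ for some $W\neq\emptyset$. For every $\eps>0$ there are $h$ and $\U$ with $|\U-\U_0|\leq\eps V/M$ for which problem \ref{maxent} has at least two solutions.
\end{enumerate}
\end{Theorem}

On a general hypergraph, any gain over condition \eqref{PA} disappears as the alphabets grow.

\begin{Theorem}\label{thm-large}
For every hypergraph $K$ there is $q_0$ such that, when all $q_i\geq q_0$, the sign rule holds if and only if \eqref{PA} does.
\end{Theorem}

We first prove five lemmas. The divergence $D_b$ is supermodular in $b$. The reverse divergence $R_b$ is not, but it satisfies a weakened inequality whose loss is the size of an alphabet. This is where the threshold comes from.

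\begin{Lemma}\label{weak}
Let $p\in\Gamma_0$, $b\subseteq a$ and $j\notin a$, with $a\cup j$ a face. Then
\[
R_{a\cup j}-R_a\;\geq\;|E_{a\setminus b}|^{-1}\,(R_{b\cup j}-R_b)\;\geq\;0 .
\]
\end{Lemma}

\begin{proof}[Proof of lemma \ref{weak}]
Write $p_j(\cdot|x_a)$ for the conditional law of $x_j$. The chain rule gives
\[
R_{a\cup j}-R_a=|E_a|^{-1}\sum_{x_a}\KL\big(u_j\,\|\,p_j(\cdot|x_a)\big),
\]
and likewise for $b$. Fix $x_b$. The weights $p(x_{a\setminus b}|x_b)$ are at most 1, and $\KL$ is non-negative and convex, so
\[
\sum_{x_{a\setminus b}}\KL\big(u_j\|p_j(\cdot|x_a)\big)
\geq\sum_{x_{a\setminus b}}p(x_{a\setminus b}|x_b)\,\KL\big(u_j\|p_j(\cdot|x_a)\big)
\geq\KL\big(u_j\|p_j(\cdot|x_b)\big).
\]
Sum over $x_b$ and divide by $|E_a|$.
\end{proof}

\begin{Lemma}\label{positive}
If $\check R\geq0$ on $\Gamma_0$, then $\check D(p)>0$ for all $p\neq u$, and properties (i) and (ii) of theorem \ref{thm-sign} hold. This applies in particular when $\check S$ is concave.
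\end{Lemma}

\begin{proof}[Proof of lemma \ref{positive}]
Let $p\neq u$ and $p(t)=u+t(p-u)$. Differentiation gives $t\frac{d}{dt}\check D(p(t))=\check D(p(t))+\check R(p(t))$. Since $\check D(p(t))=O(t^2)$, it follows that
\[
\check D(p)=\int_0^1\check R(p(t))\,\frac{dt}{t^2}.
\]
The integrand is non-negative, and it tends to $\frac12\sum_a c_a\E_u(f_a-1)^2$ as $t\to0$. By Parseval's identity and \eqref{count}, this limit is half the sum of the squared moduli of the Fourier coefficients of $p$ at the non-trivial characters supported on a face, each counted once. It is positive because $p\neq u$. Hence $\check D(p)>0$.

A solution with $\U<\U_0$ differs from $u$, so \eqref{sign} gives (i), and it also gives (ii). Lastly, $\check R(p)=\check S(p)+d\check S_p(u-p)-\check S(u)$, which is non-negative when $\check S$ is concave.
\end{proof}

For $X\subseteq E_\Om$, let $X_a$ be its projection to $E_a$ and put
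\[
\Lambda(X)=\sum_a c_a\big(1-|X_a|/|E_a|\big).
\]

\begin{Lemma}\label{support}
If $\Lambda(X)<0$ for some $X$, then properties (i) and (ii) of theorem \ref{thm-sign} both fail.
\end{Lemma}

\begin{proof}[Proof of lemma \ref{support}]
The set $X$ is non-empty, as $\Lambda(\emptyset)=\sum_a c_a=1$. Mix the uniform law on $X$, with weight $1-\eps$, and the uniform law on $E_\Om$, with weight $\eps$. Let $p\in\Gamma_0$ be the marginals of this mixture. Then $f_a=\eps$ outside $X_a$, while on $X_a$ the function $f_a$ stays between two positive constants as $\eps\to0$. Therefore
\[
\check R(p)=\Lambda(X)\ln(1/\eps)+O(1),\qquad\check D(p)=O(1),
\]
and both right-hand sides of \eqref{sign} are negative for small $\eps$. By \eqref{repar}, $p$ is an equilibrium at $\beta=1$ for $h_a=-c_a\ln p_a$. It has $U(p)>\U_0$ and $\cF^1(p)>\cF^1(u)$.
\end{proof}

Fixed points obtained by fitting the potential to the beliefs can be unstable \cite{PAM}, so attractive examples need a separate construction. On a Bethe hypergraph, put
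\[
\varrho(p)=\max\frac{|p_{ij}(x,y)-p_i(x)p_j(y)|}{\sqrt{p_i(x)p_j(y)}},
\]
the maximum being over distinct $i,j$ in a common factor and over their states. The next lemma is a crude form of the positivity criterion in \cite{WF11}.

\begin{Lemma}\label{hessian}
Let $K$ be a Bethe hypergraph whose $q_i$, $d_i$ and $|a|$ are at most $N$. If $\varrho(p)<N^{-3}$, the Hessian of $\check S$ on $\Gamma_0$ is negative definite at $p$.
\end{Lemma}

\begin{proof}[Proof of lemma \ref{hessian}]
For a tangent vector $\dot p\neq0$, put $\ph_a=\dot p_a/p_a\in L^2(p_a)$. The opposite of the Hessian is
\[
Q=\sum_{a\in F}\|\ph_a\|^2+\sum_i(1-d_i)\|\ph_i\|^2 .
\]
For $i\in a$, consistency says that $\ph_i$ is the conditional expectation of $\ph_a$ given $x_i$, and it has mean zero. By Cauchy-Schwarz, $|\E_{p_a}\ph_i\ph_j|\leq N\varrho\,\|\ph_i\|\|\ph_j\|$ for distinct $i,j\in a$. With $s_a=\sum_{i\in a}\|\ph_i\|^2$ we obtain
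\[
s_a=\E_{p_a}\Big[\ph_a\sum_{i\in a}\ph_i\Big]\leq\|\ph_a\|\sqrt{(1+N^2\varrho)\,s_a}.
\]
Thus $\|\ph_a\|^2\geq(1-N^2\varrho)s_a$, and $Q\geq(1-N^3\varrho)\sum_i\|\ph_i\|^2$. This is positive unless all $\ph_i$ vanish, in which case $Q=\sum_{a\in F}\|\ph_a\|^2>0$.
\end{proof}

We now use the Euler characteristic itself as an energy.

\begin{Lemma}\label{frozen}
Let $K$ be a Bethe hypergraph, $W\subseteq\Om$ and $\eta>0$. Put
\[
H^{W,\eta}(x)=\chi\big(W(x)\big)+\eta\,|W(x)|,\qquad W(x)=\{i\in W\mid x_i\neq0\}.
\]
For all large $\beta$, BP has an attractive fixed point $p$ for this energy, at which the Hessian of $\check S$ is negative definite. As $\beta\to\infty$, one has $p_i(0)\to1$ for all $i\in W$, and $U(p)\to0$.
\end{Lemma}

\begin{proof}[Proof of lemma \ref{frozen}]
Let $\xi_i\in\{0,1\}$ indicate that $i\in W(x)$. By \eqref{chi}, $H^{W,\eta}$ is the total energy of
\[
h_a=\max_{i\in a}\xi_i\quad(a\in F),\qquad h_i=(1-d_i+\eta)\,\xi_i .
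\]
Put $\lambda=e^{-\beta}$ and write $m_{a\to i}=\lambda^{\xi_i}z_{a\to i}$, normalised by $z_{a\to i}(0)=1$. Then $\nu_{j\to a}=\lambda^{\eta\xi_j}\prod_{b\neq a}z_{b\to j}$. Up to normalisation, \eqref{bp} becomes
\[
z_{a\to i}(x_i)\;\leftarrow\sum_{x_{a\setminus i}}
\lambda^{\,h_a-\xi_i+\eta\sum_{j\in a\setminus i}\xi_j}
\prod_{j\in a\setminus i}\;\prod_{b\ni j,\;b\neq a}z_{b\to j}(x_j).
\]
The terms with $\xi_j=0$ for all $j\in a\setminus i$ have exponent zero. Their sum is at least 1 and does not depend on $x_i$. Every other term has exponent at least $\eta$. On the box where all coordinates of $z$ lie in $[\frac12,2]$, the normalised update is therefore $1+O(\lambda^\eta)$ in the $C^1$ norm. For large $\beta$ it is a contraction of this box, with an attractive fixed point $z=1+O(\lambda^\eta)$. By \eqref{beliefs},
\[
p_a\propto\lambda^{\,h_a+\eta\sum_{j\in a}\xi_j}\big(1+O(\lambda^\eta)\big),\qquad
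p_i\propto\lambda^{(1+\eta)\xi_i}\big(1+O(\lambda^\eta)\big).
\]
This gives $p_i(0)\to1$ on $W$, and hence $U(p)\to0$.

By lemma \ref{hessian} it remains to check that $\varrho(p)\to0$. If $\xi_i(x)=\xi_j(y)=1$, then $p_{ij}(x,y)=O(\lambda^{1+2\eta})$ while $p_i(x)$ and $p_j(y)$ have order $\lambda^{1+\eta}$, so the ratio defining $\varrho$ is $O(\lambda^\eta)$. If exactly one indicator is 1, the ratio is $O(\lambda^{(1+\eta)/2})$. If both vanish, the denominator is bounded below and $p_{ij}$ tends to a product measure.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm-sign}]
For $X=\{x\mid x_i=0\text{ for all }i\in W\}$, equation \eqref{chibar} reads $\Lambda(X)=\bar\chi(W)$. By lemma \ref{support}, each of (i) and (ii) implies (iii).

For the converse, it suffices by lemma \ref{positive} to prove $\check R\geq0$. Fix $p\in\Gamma_0$ and define
\[
W_s=\{i\mid R_i/\theta_i>s\},\qquad
L_a=\int_0^\infty\big(1-|E_{a\cap W_s}|^{-1}\big)\,ds .
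\]
This integral is a Lov\'asz extension \cite{Lovasz}. Number the elements of $a$ as $1,\dots,k$ so that $R_l/\theta_l$ is non-increasing. The identity $1-(q_1\cdots q_m)^{-1}=\sum_{l\leq m}\theta_l/(q_1\cdots q_{l-1})$ gives
\begin{equation}\label{La}
L_a=R_1+\frac{R_2}{q_1}+\dots+\frac{R_k}{q_1\cdots q_{k-1}} .
\end{equation}
Add the variables of $a$ one at a time and apply lemma \ref{weak} with $b=\emptyset$. This shows that $\Delta_a=R_a-L_a$ is non-negative. It vanishes when $|a|\leq1$. By \eqref{chibar},
\begin{equation}\label{layers}
\check R(p)=\int_0^\infty\bar\chi(W_s)\,ds+\sum_{|a|\geq2}c_a\Delta_a .
\end{equation}
The integral is non-negative under (iii). On a Bethe hypergraph all coefficients in the last sum equal 1, so $\check R\geq0$.

On a binary surface, triangles have coefficient 1. An edge lying in $n\leq2$ triangles has coefficient $1-n\geq-n/2$. The last sum of \eqref{layers} is thus non-negative provided that every triangle satisfies
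\begin{equation}\label{triangle}
2\Delta_{123}\geq\Delta_{12}+\Delta_{13}+\Delta_{23}.
\end{equation}
Order its vertices so that $R_1\geq R_2\geq R_3$. Then \eqref{La} gives
\[
2L_{123}-L_{12}-L_{13}-L_{23}=-\tfrac12(R_2+R_3).
\]
Lemma \ref{weak} gives $R_{123}-R_{13}\geq\frac12(R_{23}-R_3)$ and $R_{123}-R_{12}\geq\frac12(R_{23}-R_2)$, whose sum is
\[
2R_{123}-R_{12}-R_{13}-R_{23}\geq-\tfrac12(R_2+R_3).
\]
Subtracting the two displays proves \eqref{triangle}.

Finally, let $K$ be a Bethe hypergraph with $\bar\chi(W)<0$. The uniform average of $H^{W,\eta}$ is
\begin{equation}\label{average}
\U_0=\bar\chi(W)+\eta\sum_{i\in W}\theta_i ,
\end{equation}
which is negative for small $\eta>0$. The fixed point of lemma \ref{frozen} has $U(p)\to0$, so $U(p)>\U_0$ for large $\beta$. The Hessian being negative definite, $p$ is a strict local maximum of $\check S-\beta U$, and hence of $\check S$ on its energy level.
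\end{proof}

\begin{proof}[Proof of theorem \ref{thm-passive}]
Translations preserve local entropies, so \eqref{work} with $r=p^g$ reads
\[
\beta\,\big(U(p^g)-U(p)\big)=\sum_a c_a\KL(p_a^g\|p_a).
\]
Let $w_i$ be the average of $\KL(p_i^g\|p_i)$ over $g_i\neq0$. Since marginalisation does not increase $\KL$,
\[
\E\big[\KL(p_a^g\|p_a)\,\big|\,\sigma\big]\geq\max_{i\in a\cap\sigma}w_i ,
\]
where an empty maximum is zero. Equality holds for $|a|\leq1$, and all other regions have $c_a=1$. Write each maximum as an integral over its levels and use \eqref{chi}:
\[
\beta\,\big(U(T_\sigma p)-U(p)\big)\geq\E\sum_a c_a\max_{i\in a\cap\sigma}w_i
=\int_0^\infty\E\,\chi\big(\sigma\cap\{i\mid w_i>s\}\big)\,ds .
\]
The condition is therefore sufficient.

Conversely, suppose $\E\,\chi(\sigma\cap W)<0$ and take the fixed point of lemma \ref{frozen}. The potential only involves variables of $W$, whose beliefs concentrate on $0$. As $\beta\to\infty$ we thus have $U(p)\to0$ and
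\[
U(T_\sigma p)\to\E\,H^{W,\eta}(g)=\E\,\chi(\sigma\cap W)+\eta\,\E|\sigma\cap W| .
\]
This limit is negative for small $\eta$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm-ratio}]
Put $t=\min(1,2/(\theta d))$, and let $\sigma$ contain each vertex independently with probability $t\theta$. Then $T_\sigma$ resamples each variable uniformly with probability $t$. As $e(W)\leq d|W|/2$,
\[
\E\,\chi(\sigma\cap W)=t\theta\,\big(|W|-t\theta\,e(W)\big)\geq0 ,
\]
and theorem \ref{thm-passive} applies. The pointwise bounds $p_i\otimes u_j\geq p_{ij}/q$ and $u_i\otimes p_j\geq p_{ij}/q$ give
\[
(T_\sigma p)_{ij}\geq\omega\,p_{ij}+t^2u_{ij},\qquad\omega=(1-t)^2+2t(1-t)/q .
\]
Because $h_{ij}\leq0$, it follows that $U(p)\leq U(T_\sigma p)\leq\omega\,U(p)+t^2\U_0$. Now $1-\omega=t^2+2\theta t(1-t)=\kappa t^2$, which proves the bound.

When $\kappa=1$, the constant potential $h_{ij}=-1$ shows optimality. Otherwise let the graph be $d$-regular with $\theta d>2$. For small $\eta>0$ put $\alpha=(1+\eta)/d<1$ and
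\[
h_{ij}=\alpha(\xi_i+\xi_j-1)-\xi_i\xi_j\leq0 ,
\]
where $\xi_i$ indicates $x_i\neq0$. The total energy is $H^{\Om,\eta}-\alpha\,e(\Om)$. Along the equilibria of lemma \ref{frozen} we have $U(p)\to-\alpha\,e(\Om)$, while $\U_0=\big(\alpha(2\theta-1)-\theta^2\big)e(\Om)$. Hence $\U_0/U(p)\to\theta^2/\alpha+1-2\theta$, and this tends to $\kappa$ as $\eta\to0$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm-window}]
(a) Below, $C$ denotes constants depending only on $N$ and $\gamma$. Let $p$ be a solution with multiplier $\beta$, and put $\Sigma=\sum_aR_a$. We first show that $\beta$ is small.

Both terms of \eqref{layers} are non-negative, and the integral is at least $\gamma\sum_iR_i$. Moreover $L_a\leq\sum_{i\in a}R_i$ by \eqref{La}. Hence $\Sigma\leq C\check R(p)$. Since $\check D\geq0$, equation \eqref{sign} gives
\begin{equation}\label{Sigma}
\Sigma\leq C\,|\beta|\,|\U-\U_0|\leq C\eps\,|\beta|\,V/M .
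\end{equation}
Next, $R_a=\E_u\psi(\ln f_a)$ with $\psi(y)=e^y-1-y$, and $|y|\leq C\big(\sqrt{\psi(y)}+\psi(y)\big)$ on $\R$. As $|E_a|\leq N^N$, this implies $\|\ln f_a\|_\infty\leq C(\sqrt{R_a}+R_a)$.

Multiply \eqref{repar} by $H-\U_0$ and average uniformly. With $G_a=\sum_{b\subseteq a}k_b$ one finds
\[
\beta V=-\sum_{a\neq\emptyset}c_a\,\E_u[G_a\ln f_a].
\]
Here $|c_a|\leq N$, $\|G_a\|_2\leq CM$ and $\sum_a\|G_a\|_2^2\leq(N+1)V$. By Cauchy-Schwarz,
\[
|\beta|V\leq C\sqrt{V\Sigma}+CM\Sigma .
\]
With $B=|\beta|M$, this and \eqref{Sigma} yield $B\leq C\sqrt{\eps B}+C\eps B$. Hence $B\leq C\eps$ when $\eps$ is small.

Represent $H-\U_0$ by $h_i=k_i$ and $h_a=\sum_{b\subseteq a,\,|b|\geq2}k_b$. Each $\beta h_a$ and $\beta h_i$ is bounded by $C\eps$. At a fixed point of \eqref{bp}, the oscillation of $\ln m_{a\to i}$ is at most that of $\beta h_a$. By \eqref{beliefs}, every solution therefore lies in the convex set where $\|f_a-1\|_\infty\leq C\eps$ for all $a$. For small $\eps$, lemma \ref{hessian} shows that $\check S$ is strictly concave on this set. It has at most one critical point there on any energy level.

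(b) Let $\eta_0=-\bar\chi(W)/\sum_{i\in W}\theta_i\geq0$, and take $\eta_n>\eta_0$ tending to $\eta_0$. By \eqref{average}, the uniform averages of the energies $H^{W,\eta_n}$ tend to 0. Lemma \ref{frozen} provides equilibria $p^n$ for these energies whose mean energies $\U_n$ tend to 0, and with $p^n_i(0)\to1$ on $W$. The limit $H^{W,\eta_0}$ takes the values $0$ and $1+\eta_0$, so it is not constant. Consequently $V/M$ is bounded below, $\U_n$ lies in the required window for large $n$, and the level sets $\{U=\U_n\}$ contain points tending to $u$.

The Bethe entropy is the sum of the vertex entropies minus $\sum_{a\in F}\KL(p_a\|\bigotimes_{i\in a}p_i)$. Thus $u$ is its unique maximiser on the compact closure of $\Gamma_0$. Its maximisers on the closures of the level sets therefore tend to $u$. For large $n$ they belong to $\Gamma_0$, solve problem \ref{maxent}, and differ from $p^n$.
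\end{proof}

\begin{proof}[Proof of theorem \ref{thm-large}]
By lemma \ref{weak}, $R_a$ is non-decreasing in $a$. Under \eqref{PA} we thus have
\[
\check R=\int_0^\infty\sum_{a\,:\,R_a>s}c_a\;ds\geq0 ,
\]
and lemma \ref{positive} gives the sign rule for all alphabets.

Suppose instead that $\A$ violates \eqref{PA}. The coefficients are integers, so $\sum_{a\in\A}c_a\leq-1$. For each $b\in\A$, mark each element of $E_b$ with probability $\delta$, all choices being independent. Let $X$ be the set of $x\in E_\Om$ such that $x_b$ is marked for every $b\in\A$. For $a\in\A$ we have $\E|X_a|/|E_a|\leq\delta$.

For $a\in K\setminus\A$, no member of $\A$ is contained in $a$. Put $q=\min_iq_i$, fix $x_a$, and extend it by a constant value $k\in\{0,\dots,q-1\}$ outside $a$. These $q$ extensions have distinct restrictions to every $b\in\A$. They therefore belong to $X$ independently, each with probability $\delta^{|\A|}$. Hence $x_a\notin X_a$ with probability at most $\tau=(1-\delta^{|\A|})^q$, and
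\[
\E\,\Lambda(X)\leq-1+\max(\delta,\tau)\sum_a|c_a| .
\]
This is negative if we choose $\delta$ small and then $q$ large, depending only on $K$. Some $X$ then has $\Lambda(X)<0$, and lemma \ref{support} applies.
\end{proof}

\section{Conclusion}

Theorem \ref{thm-sign} settles the sign of the multiplier for the following standard approximations of binary spin models on large periodic lattices.

\begin{center}
\begin{tabular}{llcc}
\hline
Lattice & Maximal regions & $\bar\chi(\Om)/|\Om|$ & Sign rule\\
\hline
honeycomb & edges & $1/8$ & holds\\
square & edges & $0$ & holds\\
triangular or cubic & edges & $-1/4$ & fails\\
triangular & triangles & $0$ & holds\\
square & plaquettes & $-1/16$ & fails\\
\hline
\end{tabular}
\end{center}

The first three lines follow from $\bar\chi(W)=|W|/2-e(W)/4$. By theorem \ref{thm-window}, the honeycomb lattice has a window of uniqueness whose constant $\eps$ does not depend on its size, while the periodic square lattice has no window uniform in $h$. The smallest graphs on which binary spins break the rule have 6 vertices and 13 edges.

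For the fourth line, let $n_k$ count the triangles with exactly $k$ vertices in $W$. Then $6|W|=n_1+2n_2+3n_3$ and $2e(W)=n_2+3n_3$, so
\[
\bar\chi(W)=\frac{|W|}2-\frac{e(W)}4+\frac{n_3}8=\frac{n_1}{12}+\frac{n_2}{24}\geq0 .
\]
The failure in the last line persists for larger rectangles. If the maximal regions are all translates of an $m\times n$ rectangle, with $m,n\geq2$, the non-empty regions with non-zero coefficients have shapes $m\times n$, $(m-1)\times n$, $m\times(n-1)$ and $(m-1)\times(n-1)$. Their coefficients are $1,-1,-1,1$, so for every number of states $q$,
\[
\bar\chi(\Om)/|\Om|=-q^{-(m-1)(n-1)}\big(1-q^{1-m}-q^{1-n}+q^{1-m-n}\big)<0 .
\]

Neither the bound of two triangles per edge nor the restriction to binary variables can be dropped from the definition of a binary surface. Take for $K$ all sets of at most three variables, so that $\chi(W)=1+\binom{|W|-1}3$ for $W\neq\emptyset$ and (iii) holds. Let $X$ be the set of constant configurations. With five binary variables each edge lies in three triangles, and $\Lambda(X)=10\cdot\frac34-20\cdot\frac12<0$. With four ternary variables each edge lies in two triangles, and $\Lambda(X)=4\cdot\frac89-6\cdot\frac23<0$. The sign rule fails in both cases, by lemma \ref{support}.

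For general hypergraphs with small alphabets we do not have an exact criterion. The inequalities $\Lambda(X)\geq0$ are necessary, and they are sufficient in the cases settled by theorems \ref{thm-sign} and \ref{thm-large}. We do not know whether they are always sufficient.

\end{document}
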